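# Almost Strong Consistency with Many Writers: The Exact Staleness of One-Round-Trip Reads

Claude

*Autonomous unpublished manuscript*

## Abstract

A replicated single-writer register can serve each read in one round-trip and still return one of the latest two versions. Wei, Huang, Cao and Lu made this guarantee the basis of *almost strong consistency*, and asked whether it extends to many writers and to snapshot objects. We determine the best staleness bound for both objects.

We consider deterministic algorithms in the asynchronous client–replica model, with $W$ writers, arbitrarily many readers, and $n\ge 2f+1$ replicas of which $f\ge1$ may crash. If reads take one round-trip and writes may take any bounded number, then a $k$-atomic register or snapshot exists if and only if
$$k\ \ge\ \min\{W,\,f+1\}+1 .$$
Thus 2-atomicity is impossible with two writers even when writes are slow, while $(f+2)$-atomicity is possible with any number of writers. The lower bound is a reduction from set agreement, and it allows reads to modify the replicas. For fixed $n$ and $f$ and every $k\ge f+2$, we show that the optimal write latency is $\Theta(1+W/k)$ round-trips. Finally, if $W\ge2\lceil n/f\rceil-2$, no snapshot with one-round-trip writes and bounded read latency is $k$-atomic for any $k$.

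## 1 Introduction

Storage systems replicate data to survive failures, and must then choose between consistency and latency [1]. The choice matters most for reads. The standard emulation of an atomic register spends two round-trips on a read [5], and one round-trip cannot suffice when there are many readers [9, 13].

Wei, Huang, Cao and Lu [21] showed that a single-writer register loses little by dropping the second round-trip. Their 2AM algorithm is *2-atomic*: each read returns one of the latest two versions. They also estimated how often the older version is returned. They left open whether a multi-writer register can be 2-atomic with one-round-trip operations, and whether the idea extends to snapshot objects. Ouyang, Huang, Wei and Lu [17] later analyzed a multi-writer algorithm with one-round-trip reads and two-round-trip writes. Its staleness bound is quadratic in the number $W$ of writers.

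The underlying question is how much consistency a one-round-trip read must cost. For example, suppose that a thousand clients update a record kept on three replicas, one of which may crash. The application accepts slow writes, but its reads must be fast. Does the staleness have to grow with the number of writers? Or can sufficiently careful writers restore 2-atomicity?

We show that neither is true: the optimal guarantee in this example is 3-atomicity. In general, consider deterministic algorithms that serve arbitrarily many readers, tolerate $f\ge1$ crashes among $n\ge2f+1$ replicas, and complete each write in a bounded number of round-trips. The best guarantee available to one-round-trip reads is then $k$-atomicity with
$$k=\min\{W,f+1\}+1 .$$
This holds for registers and for snapshots. The 2-atomicity of [21] is the case $W=1$.

Two algorithms give the upper bound. The first implements a $(W+1)$-atomic register with three-round-trip writes. The second passes all writes through $f+1$ proxies and achieves $(f+2)$-atomicity for both objects. Its write latency is linear in $W$, which we prove necessary when $n$ and $f$ are fixed.

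The lower bound links staleness to set agreement. At most $k-1$ new values can be read before the last read of an old value. If reads take one round-trip, each writer can identify one of these few values from the history of the replicas. The writers thereby solve $(k-1)$-set agreement. For registers this argument gives $k\ge\min\{W,f\}+1$. To obtain the exact bound we apply the impossibility of set agreement twice, in consecutive parts of one execution.

We also show that, for snapshots, fast writes cost much more than fast reads. If writes take one round-trip and $W\ge2\lceil n/f\rceil-2$, no finite staleness bound is possible, whatever bound is placed on the read latency. For $n=2f+1$, four writers suffice.

Section 2 gives the model and states the theorems. Section 3 presents the algorithms, and Section 4 proves the matching lower bounds. Section 5 treats snapshots with fast writes. Sections 6 and 7 discuss related work and open problems.

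## 2 Almost Strong Consistency with Many Writers

### 2.1 System Model

There are $n$ *replicas*, $W\ge1$ *writers*, and an unlimited supply of *readers*. Writers and readers are *clients*, and each client runs one operation at a time. All processes are deterministic. Any clients and up to $f$ replicas may crash, where $f\ge1$ and $n\ge2f+1$.

Messages travel only between clients and replicas. They may be delayed arbitrarily and reordered. A replica handles a request in one step, in which it updates its state and sends a reply. Memory and message sizes are unrestricted, and a reader's request may change the state of a replica.

A *quorum* is a set of $n-f$ replicas, so any two quorums intersect. In a *round-trip*, a client sends a request to every replica and proceeds once some quorum has replied. Following [13], an implementation is **W$r$R$r'$** if every write takes at most $r$ round-trips and every read takes at most $r'$. These bounds may depend on $n$, $f$ and $W$.

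### 2.2 Registers and Snapshots in Terms of $k$-Atomicity

We study two objects over an infinite domain of values. The state of a *register* is one value, which every write replaces. The state of a *snapshot* is a vector with one component per writer, and a write replaces its writer's component. In both objects a read returns the whole state.

An operation *precedes* another if it returns before the other is invoked.

**Definition 1.** An implementation is **$k$-atomic** if, for every finite execution, the completed operations and some of the pending writes can be arranged in a sequence $\pi$ with the following properties.

- [real-time requirement] If $o$ precedes $o'$, then $o$ comes before $o'$ in $\pi$.
- [weak read-from requirement] A read that comes after exactly $h$ writes in $\pi$ returns the state produced by the first $q$ writes of $\pi$, for some $q$ with $\max\{0,h-k+1\}\le q\le h$.

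The case $k=1$ is atomicity. For registers this is the usual definition [3, 21]. For snapshots it says that a read returns a true past state that misses at most $k-1$ writes.

### 2.3 Main Results

All three theorems refer to the model of Section 2.1.

**Theorem 1.** *For both the register and the snapshot, a $k$-atomic W$r$R1 implementation exists for some finite $r$ if and only if $k\ge\min\{W,f+1\}+1$. For the register, $k=W+1$ is achieved with $r=3$.*

**Theorem 2.** *Let $k\ge f+2$. For either object, let $r^*$ be the least $r$ for which a $k$-atomic W$r$R1 implementation exists. Then*
$$\frac{W}{(k-1)\lceil (n-f)/f\rceil}\ \le\ r^*\ \le\ O\big(f^3(1+fW/k)\big).$$
*In particular, $r^*=\Theta(1+W/k)$ for fixed $n$ and $f$.*

**Theorem 3.** *If $W\ge2\lceil n/f\rceil-2$, then the snapshot has no $k$-atomic W1R$r$ implementation for any finite $k$ and $r$.*

## 3 Achieving the Optimal Staleness

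### 3.1 Publishing and Reading Records

Both algorithms read as 2AM does. Each replica stores a *record*, which consists of a stamp and an object state. Stamps are pairs of integers, ordered lexicographically. The initial record has stamp $(0,0)$ and carries the initial state.

- **publish(stamp, state)** sends a record to the replicas in one round-trip. A replica adopts it if its stamp exceeds the stored stamp. The record is *secured* when the round-trip ends.
- **read()** queries a quorum and returns the state with the largest stamp.

By quorum intersection, the stamp chosen by a read is at least that of every record secured before the read began. The following lemma reduces correctness to a statement about writes.

**Lemma 1.** *Consider a finite execution and a sequence of writes that includes all completed ones. Give each of these writes a time within its interval, called its* point, *so that the points are nondecreasing. Suppose that every record $e$, whether initial or passed to publish, has an index $q(e)$ such that:*

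*(a) $e$ carries the state produced by the first $q(e)$ writes, and their points are no later than the start of the publication of $e$;*

*(b) as long as no record with a larger stamp is secured, at most $q(e)+k-1$ points have passed.*

*Then the execution satisfies Definition 1.*

*Proof.* Place the writes at their points, in the given order. Consider a read that is invoked at time $t$ and chooses $e$, and let $h$ be the number of points before $t$. By (b), $h\le q(e)+k-1$. If $h\ge q(e)$, place the read at $t$. Otherwise place it directly after write number $q(e)$, whose point lies within the read's interval by (a).

The weak read-from requirement holds in both cases. Every operation is placed within its own interval, so the real-time requirement holds too. ∎

### 3.2 The Reservation Algorithm

Here each replica also keeps a counter, initially 0. A writer reserves its stamp at a quorum before it lets anyone read its value.

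**Algorithm 1.** The register operation write($v$) at writer $i$.

1. Query the counters of a quorum, and let $c$ be their maximum plus one.
2. *Reserve* $c$: raise the counters of a quorum to at least $c$.
3. publish($(c,i)$, $v$).

**Lemma 2.** *Algorithm 1 implements a $(W+1)$-atomic register.*

*Proof.* If a write $y$ finishes its reservation before a write $x$ is invoked, then $x$ gets a larger stamp. In particular, all stamps are distinct.

Order by stamp the writes that finish their reservations. Let the point of $x$ be the first time at which a write with stamp at least that of $x$ finishes its reservation. This time is after the invocation of $x$, by the observation above, and no later than the start of its publication. The points are nondecreasing.

For the record $e$ of $x$, let $q(e)$ be the position of $x$. For the initial record let $q(e)=0$. Condition (a) of Lemma 1 holds.

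For (b), suppose that no record with a larger stamp than $e$ is secured. Any write beyond position $q(e)$ whose point has passed has been invoked and has not returned. There are at most $W$ such writes. ∎

### 3.3 The Proxy Algorithm

To remove the dependence on $W$, we let a small number $j$ of *proxies* perform all writes. Several proxies may pick up the same write, and the main task is to make this duplication harmless.

The proxies share a growing set $M$ of writes, each identified by its writer, sequence number and value. The set supports atomic operations add($N$) and scan(). We obtain it from the wait-free single-writer snapshot of Afek et al. [2], in which each proxy stores the writes that it has added. An operation uses $O(j^2)$ accesses to single-writer atomic registers, and each access takes at most two round-trips [5].

**Algorithm 2.** The procedure process($B$) at proxy $p$, for a set $B$ of writes.

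1. $S\leftarrow M$.scan(), and $N\leftarrow B\setminus S$.
2. If $N\ne\emptyset$, perform $M$.add($N$), followed by:
   - for the register, publish($(|S|+1,p)$, $v$), where $v$ is the value of the write in $N$ with the largest writer index;
   - for the snapshot, $S'\leftarrow M$.scan() and publish($(|S'|,p)$, state($S'$)).
3. Mark the writes in $B$ as *done*.

The vector state($S'$) gives each writer the value of its latest write in $S'$, or the initial value if there is none.

We use $j=f+1$ proxies. Proxy $p$ runs inside replica $p$, its *host*. Fix a batch size $b\ge1$ and split the writers into $\lceil W/b\rceil$ groups of size at most $b$. Each proxy cycles through the groups forever. For each group it calls process($B$), where $B$ contains the latest write that its host has received from each member of the group.

A proxy therefore always has one round-trip outstanding. Replicas cannot contact each other, so the writers carry the proxies' messages. To perform a write $x$, a writer repeats the following round-trip until some host reports that $x$ is done.

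- The writer sends $x$, together with all proxy requests and replies that it has collected.
- Each replica handles the enclosed proxy requests and returns its replies. It handles each request only once, and repeats the stored reply for a duplicate.
- A host also records $x$ and passes the enclosed replies to its proxy. It then returns the proxy's outstanding requests and says whether $x$ is done.

To the proxies this is an ordinary asynchronous network, so $M$ and publish behave as specified.

### 3.4 Correctness Proof of the Proxy Algorithm

**Lemma 3.** *Suppose that each of $j$ proxies runs one call of Algorithm 2 at a time, that each $B$ consists of at most $b$ invoked writes by distinct writers, and that a write returns only after it is marked done. Then the object is $(jb+1)$-atomic.*

*Proof.* Fix a finite execution and linearization points for the operations on $M$. A write enters $M$ after its invocation and before its return. We apply Lemma 1 to the writes that enter $M$, with $q(e)=0$ for the initial record.

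*Case 1: the snapshot.* Let the point of a write be the time at which it enters $M$, and break ties by writer index. Every scanned set is then a prefix of the sequence. For a record $e$ built from $S'$, put $q(e)=|S'|$. This gives (a).

Suppose that no record with a larger stamp is secured, and let $x\in M\setminus S'$. The call that added $x$ has not finished, since otherwise it would have secured a record built from a proper superset of $S'$. At most $j$ calls are unfinished, and each adds at most $b$ writes. This gives (b).

*Case 2: the register.* Consider the calls that complete line 1 with $N\neq\emptyset$. Give each its stamp $(|S|+1,p)$, whether or not it goes on to publish. These stamps are distinct, because $M$ grows between two such calls of the same proxy.

*Assign* each write $x$ that enters $M$ to the call of largest stamp whose set $N$ contains $x$. Order the writes by the stamps of their calls, and within a call by writer index. If the call of $x$ scanned $S$, let the point of $x$ be the first time at which $|M|>|S|$. These points are nondecreasing.

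The point of $x$ comes after that scan, and hence after the invocation of $x$. Since $x\notin S$, the point is no later than the time at which $x$ enters $M$. It therefore lies within the interval of $x$.

Let a call publish a record $e$ with the value of $y$, and let $q(e)$ be the position of $y$. The write $y$ is in $M$ before the publication starts, which gives (a).

Now $y$ is either the last write assigned to this call, or is assigned to a call with a larger stamp. In both cases, every write beyond position $q(e)$ is assigned to a call whose stamp exceeds that of $e$. The same is true for the initial record. If the point of such a write has passed, its call has started. If no record with a larger stamp than $e$ is secured, its call has not finished. Hence there are at most $jb$ such writes, which gives (b). ∎

**Lemma 4.** *In the proxy algorithm, a write takes $O(f^3\lceil W/b\rceil)$ round-trips.*

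*Proof.* Once a host has received a pending write $x$, its proxy marks $x$ done within $\lceil W/b\rceil+1$ calls. These take at most $D=O(f^2\lceil W/b\rceil)$ proxy round-trips.

Suppose that a host belongs to the writer's quorum in round-trips $\rho_1<\rho_2<\rho_3$. The proxy requests returned in $\rho_1$ reach a quorum in round-trip $\rho_1+1\le\rho_2$. The replies reach the proxy by $\rho_3$. Thus the proxy advances by at least one round-trip for every two answers of its host, and the host reports that $x$ is done by its $(2D+1)$-th answer.

Every quorum contains one of the $f+1$ hosts. So the write ends within $2D(f+1)+1$ round-trips. ∎

Taking $b=\lfloor (k-1)/(f+1)\rfloor$ proves the upper bound in Theorem 2. In particular, both objects can be made $(f+2)$-atomic.

Lemma 2 gives a $(W+1)$-atomic register. For a $(W+1)$-atomic snapshot, let each writer act as its own proxy and perform a write $x$ by calling process($\{x\}$). Lemma 3 applies with $j=W$ and $b=1$. This proves the upper bounds in Theorem 1.

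## 4 Quantifying the Unavoidable Staleness

Fix a $k$-atomic W$r$R1 implementation $A$. We may assume that every write takes exactly $r$ round-trips, since padding a write with empty round-trips only removes real-time constraints. Each writer will perform at most $K=\max\{k,2\}$ writes. Their values are fixed in advance, distinct, and different from the initial value.

Given an execution and its sequence $\pi$, let $\mathrm{pos}(x)$ be the position of a write $x$ among the writes. A state $u$ returned by a read determines the index $q$ in Definition 1, and we denote this index by $\mathrm{pos}(u)$. The initial state has position 0. For the register we identify a write with its value.

Suppose that a read returning $u$ is preceded by a write $z$, or by a read returning $z$. Then Definition 1 gives
$$\mathrm{pos}(z)\le\mathrm{pos}(u)+k-1. \tag{4.1}$$

### 4.1 Schedules and Observations

A *schedule* records the communication pattern of the writers, without the contents of any message. It is a sequence of events of three kinds.

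- *Start:* a writer invokes its next write and sends its first requests.
- *Serve:* a replica handles the request of a specified round-trip of a specified writer.
- *Close:* a writer receives the replies of a specified quorum, in a fixed order. It then begins its next round-trip or, after the $r$-th, returns.

Each writer's events must follow this pattern. A message is received at most once, and only after it is sent. There are finitely many schedules, and their set depends only on $n,f,W,r,K$. We write $\beta\le\alpha$ if $\beta$ is a prefix of $\alpha$.

Events are partially ordered by causality [16]. Two schedules are *equivalent* if each process has the same sequence of events in both. Any causally closed set of events of $\alpha$, listed in an order compatible with causality, is a prefix of a schedule equivalent to $\alpha$.

The *view* of a quorum $Q$ in $\alpha$ consists of the events at the replicas of $Q$ and their causal predecessors, with the causal order.

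If readers left no trace at the replicas, the result of a read would be a function of the view of its quorum. The next lemma recovers such a function for every implementation. It is proved in Appendix A. Put $H=2rn+W+3$, which exceeds the number of reads in each use of part (b) below.

**Lemma 5.** *There is a function that assigns an object state $\mathrm{val}(\alpha,Q)$ to each schedule $\alpha$ and quorum $Q$, with the following properties.*

*(a) The state $\mathrm{val}(\alpha,Q)$ depends only on $Q$ and its view in $\alpha$. It contains no value of a write that starts outside this view.*

*(b) Let $\alpha_1\le\dots\le\alpha_h\le\alpha$ with $h\le H$, and let $Q_1,\dots,Q_h$ be quorums. Then $A$ has an execution with schedule $\alpha$ that contains $h$ reads, each preceding the next. The $i$-th read runs after $\alpha_i$ and before the next event of $\alpha$, and it returns $\mathrm{val}(\alpha_i,Q_i)$.*

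*(c) For each $\alpha$ there is a single execution of $A$ whose reads return all the states $\mathrm{val}(\beta,Q)$, where $Q$ is any quorum and $\beta$ is any prefix of a schedule equivalent to $\alpha$.*

The following chain argument locates an old-new inversion using only $n-f+1$ replicas.

**Lemma 6.** *Let $\alpha_0\le\alpha$, and let $U$ be a set of at least $n-f+1$ replicas. Let $O$ be a set of states that contains $\mathrm{val}(\alpha_0,Q)$ for every $Q$. Then one of the following holds.*

*(i) $\mathrm{val}(\alpha,Q')\in O$ for some quorum $Q'\subseteq U$.*

*(ii) There are a schedule $\beta$ with $\alpha_0\le\beta\le\alpha$ and quorums $Q,Q'\subseteq U$ such that $\mathrm{val}(\beta,Q)\notin O$ and $\mathrm{val}(\beta,Q')\in O$.*

*Proof.* Suppose that (i) fails. Take the shortest $\beta$ between $\alpha_0$ and $\alpha$ such that $\mathrm{val}(\beta,Q)\notin O$ for some $Q\subseteq U$. Then $\beta\ne\alpha_0$. Choose a quorum $Q'\subseteq U$ that does not contain the process performing the last event of $\beta$. That event leaves the view of $Q'$ unchanged, so $\mathrm{val}(\beta,Q')\in O$ by minimality. ∎

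### 4.2 Set Agreement

In *$t$-set agreement*, each process has an input, each correct process must decide the input of some process, and at most $t$ distinct values may be decided. We use the following theorem [7, 12, 19]. For $t\ge1$, no deterministic asynchronous protocol for more than $t$ processes solves $t$-set agreement while tolerating $t$ crashes. This holds in read/write shared memory, and hence with reliable message passing.

**Lemma 7.** *Consider a deterministic protocol for $m\ge1$ clients and $n$ replicas, with reliable channels. Suppose that every correct client outputs a client index whenever at most $m-1$ processes crash. Suppose also that a client outputs $i$ only if a step of client $i$ lies in its causal past. Then, in some finite execution, the $m$ clients output $m$ distinct indices.*

*Proof.* The case $m=1$ is trivial. Suppose that the claim fails for some $m\ge2$. Give every process an input, and attach all known client inputs to each message. A client that outputs $i$ knows the input of client $i$. It decides this value and sends the decision to the replicas. Each replica decides the first decision it receives. At least one client is correct, so this solves $(m-1)$-set agreement with $m-1$ crashes, a contradiction. ∎

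The protocols below do not run $A$. They *generate a schedule*, with client $i$ playing writer $i$, and consult the finite table val. A client closes each round-trip on the first $n-f$ replies. Every message carries the causal past of the schedule event that sent it.

### 4.3 The Lower Bound for Registers

Let $\alpha_0$ be a schedule with no pending write, in which each writer has written at most once. Call the initial value and the writes of $\alpha_0$ *old*, and all other writes *new*. A new write is *exposed* in $\beta\ge\alpha_0$ if it has returned in $\beta$, or if it equals $\mathrm{val}(\beta',Q)$ for some quorum $Q$ and some $\beta'$ with $\alpha_0\le\beta'\le\beta$.

**Lemma 8.** *Let $1\le m\le\min\{W,f\}$. There are a schedule $\beta\ge\alpha_0$ and a quorum $Q'$ such that $\mathrm{val}(\beta,Q')$ is old and $m$ new writes are exposed in $\beta$.*

*Proof.* Let $m$ clients generate a continuation of $\alpha_0$, each performing one write. Using logical clocks [16], the processes give the new events distinct positive integer timestamps that increase along the causal order. Let $\alpha_\tau$ be $\alpha_0$ followed by the events with timestamps at most $\tau$, in timestamp order. This is a schedule.

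Suppose that the write of client $i$ returns with timestamp $\tau_i$. The client then sends an inquiry to every replica. The replica advances its clock beyond $\tau_i$ and reports its serve events, with their timestamps and causal pasts. The client waits for a set $U_i$ of $n-f+1$ replicas to answer. This wait ends if at most $m-1\le f-1$ processes crash.

No later event at a replica of $U_i$ has a timestamp of at most $\tau_i$. The client therefore knows the view of every quorum $Q\subseteq U_i$ in every $\alpha_\tau$ with $\tau\le\tau_i$. So it can compute $\mathrm{val}(\alpha_\tau,Q)$.

Apply Lemma 6 to $\alpha_0\le\alpha_{\tau_i}$ and $U_i$, with $O$ the set of old values. The client finds a time $\sigma_i\le\tau_i$, a quorum $Q'_i$ and a new write $x_i$ such that
$$\mathrm{val}(\alpha_{\sigma_i},Q_i')\text{ is old, and }x_i\text{ is exposed in }\alpha_{\sigma_i}.$$
In case (i), $\sigma_i=\tau_i$ and $x_i$ is its own write. In case (ii), $x_i$ is the new value found there. The client outputs the index of the writer of $x_i$. By Lemma 5(a), that writer has a step in the client's causal past.

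By Lemma 7, there is an execution in which $x_1,\dots,x_m$ are distinct. Choose $i$ with the largest $\sigma_i$, and take $\beta=\alpha_{\sigma_i}$ and $Q'=Q_i'$. ∎

*Proof of the lower bound in Theorem 1 for the register.*

*Case 1: $W\le f$.* Apply Lemma 8 with the empty schedule and $m=W$. By Lemma 5(b), there is an execution in which $W$ writes are each completed or read before a read of the initial value begins. By (4.1), all of them have positions at most $k-1$. Hence $k\ge W+1$.

*Case 2: $W\ge f+1$.* We first construct $f+1$ writes such that any one of them can be forced to come early in $\pi$. We then see which value survives $f$ further writes, and only afterwards choose the write to force.

*Step 1: make the order of $f+1$ writes ambiguous.* Let $f+1$ clients generate a schedule from the empty one, each performing one write. Every correct client finishes if at most $f$ processes crash.

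When client $i$ finishes, it lists the causal past of its last event, including that event, as a schedule $\delta_i$. It applies Lemma 6 to the empty schedule and $\delta_i$, with $U$ the set of all replicas and $O$ containing only the initial value. It obtains a prefix $\beta_i\le\delta_i$, a quorum $Q_i'$ and a write $x_i$ such that:

- $\mathrm{val}(\beta_i,Q'_i)$ is the initial value; and
- $x_i$ has returned in $\beta_i$, or $x_i=\mathrm{val}(\beta_i,Q_i)$ for some quorum $Q_i$.

The client outputs the index of the writer of $x_i$.

By Lemma 7, there is an execution in which $x_1,\dots,x_{f+1}$ are distinct. Let $\alpha$ be its schedule. These are all the writes of $\alpha$, and all of them have returned.

*Step 2: expose $f$ more writes.* Apply Lemma 8 with $\alpha_0=\alpha$ and $m=f$. We get a schedule $\alpha\gamma$ in which $f$ new writes are exposed, and a quorum $Q'$ for which $u=\mathrm{val}(\alpha\gamma,Q')$ is old. Choose $i$ with $u=x_i$. If $u$ is the initial value, choose any $i$.

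*Step 3: force $x_i$ to be early.* Extend $\delta_i$ to a schedule $\alpha'$ equivalent to $\alpha$. For every prefix $\gamma'$ of $\gamma$, the sequence $\alpha'\gamma'$ is a schedule equivalent to $\alpha\gamma'$. So val agrees on the two. By Lemma 5(b), there is an execution with schedule $\alpha'\gamma$ and the following reads.

1. After $\beta_i$, a read returns $x_i$, unless $x_i$ has already returned. Then a read returns the initial value.
2. During $\gamma$, each of the $f$ exposed writes that does not return is read.
3. At the end, a read returns $u$.

Item 1 and (4.1) give $\mathrm{pos}(x_i)\le k-1$. Hence $\mathrm{pos}(u)\le k-1$.

Before the last read begins, the $f+1$ old writes have returned, and each of the $f$ new writes has returned or been read. By (4.1), these $2f+1$ writes all have positions at most $\mathrm{pos}(u)+k-1$. Therefore $2f+1\le2k-2$. Since $k$ is an integer, $k\ge f+2$. ∎

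### 4.4 The Lower Bound for Snapshots

*Proof of the lower bound in Theorem 1 for the snapshot.* Let $m=\min\{W,f+1\}$ clients generate a schedule, each performing $k$ writes. Every correct client finishes if at most $m-1$ processes crash. Client $i$ then lists its causal past as a schedule $\delta_i$. It applies Lemma 6 as in Step 1, with $O$ containing only the initial state.

At least $k$ writes have returned in $\delta_i$, so Lemma 5(b) and (4.1) exclude case (i). The client thus finds $\beta_i\le\delta_i$ and quorums $Q_i,Q_i'$ such that $u_i=\mathrm{val}(\beta_i,Q_i)$ is not the initial state, while $\mathrm{val}(\beta_i,Q'_i)$ is.

Let $I_i$ be the set of non-initial components of $u_i$. By Lemma 5(b), a read of $u_i$ can precede a read of the initial state. So $1\le|I_i|\le k-1$ by (4.1). The client outputs $\min I_i$.

By Lemma 7, there is an execution with $m$ distinct outputs. Each $\beta_i$ is a prefix of a schedule equivalent to the schedule of this execution. By Lemma 5(c), all of $u_1,\dots,u_m$ are returned in one execution of $A$. They are then produced by prefixes of one sequence of writes, so the sets $I_i$ are nested. The largest contains all $m$ outputs, which gives $m\le k-1$. ∎

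This completes the proof of Theorem 1.

### 4.5 The Cost in Write Latency

*Proof of the lower bound in Theorem 2.* Split a fixed quorum into $g=\lceil(n-f)/f\rceil$ groups of at most $f$ replicas. Let all $W$ writers perform one write each, in lockstep. In each of the $r$ round-trips, the groups serve all $W$ requests, one group after another.

Divide this schedule into $T=rg$ phases, in each of which only one group has serve events. Let $\alpha_t$ be the prefix that ends with phase $t$, with $\alpha_0$ empty and $\alpha_T$ the whole schedule. Choose a quorum $Q_t$ that avoids the group of phase $t$. Then
$$u_t:=\mathrm{val}(\alpha_{t-1},Q_t)=\mathrm{val}(\alpha_t,Q_t),$$
and $u_1$ is the initial state.

By Lemma 5(b), there is an execution that reads $u_{t+1}$ and then $u_t$ after each phase $t<T$, and reads $u_T$ at the end. By (4.1),
$$\mathrm{pos}(u_{t+1})\le\mathrm{pos}(u_t)+k-1\qquad\text{and}\qquad W\le\mathrm{pos}(u_T)+k-1 .$$
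Summing gives $W\le rg(k-1)$. ∎

### 4.6 Discussion

The staleness beyond 2 comes entirely from the writers' inability to agree. If they are also given consensus objects, both objects can be made 2-atomic with one-round-trip reads, for every $W$.

To see this, let the writers maintain a wait-free atomic log [11]. A write appends itself and learns its position $q$ and the preceding entries. For $h=\max\{1,q-W+1\},\dots,q$ in turn, it publishes the state after $h$ entries with stamp $(h,0)$.

If $q>W$, two of the positions $q-W,\dots,q$ belong to the same writer. So a position of at least $q-W$ is already secured. Hence position $h$ is published only after a position of at least $h-1$ is secured, counting position 0 as secured. Lemma 1 now applies with $k=2$, taking as the point of write $h$ the first time at which the publication of a position of at least $h$ starts.

## 5 Snapshots with One-Round-Trip Writes

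Theorem 3 rests on a stream of writes $x_1,x_2,\dots$ in which, as far as any process can tell, each $x_{t+1}$ might have preceded $x_t$. A read that includes one write of the stream must then include the next.

*Proof of Theorem 3.* Suppose that a $k$-atomic W1R$r$ snapshot exists. Put $g=\lceil n/f\rceil\ge3$ and $w=2g-2$. Split the replicas into groups $G_0,\dots,G_{g-1}$ of size at most $f$, with indices taken modulo $g$. Let $w$ writers perform $x_1,x_2,\dots$ in rotation, with distinct non-initial values.

*The execution.* It proceeds in stages $\tau=2-g,3-g,\dots$. Stage $\tau$ consists of the following events, omitting writes with indices below 1.

1. The write $x_{\tau+g-1}$ is invoked.
2. Each replica of $G_\tau$ handles $x_{\tau+g-1},x_{\tau+g-2},\dots,x_{\tau+1}$, in this order.
3. The write $x_{\tau+1}$ receives a quorum of replies and returns.

Thus $x_t$ is invoked in stage $t-g+1$, is handled by every group except $G_t$, and returns in stage $t-1$. Its writer's previous write $x_{t-w}$ has returned before this invocation.

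Invoke one read directly after stage $k-1$, when $x_1,\dots,x_k$ have returned. Whenever the reader sends requests directly after a stage $\sigma$, let the replicas handle them directly after stage $\sigma+g$, and deliver the replies at once. After at most $r$ round-trips the read returns a state $u$.

By $k$-atomicity, $u$ is not the initial state. Let $t$ be the largest index such that $u$ contains the value of $x_t$. Stop the execution once both the read and $x_{t+1}$ have returned.

*The reordering.* Let $e$ be the invocation of $x_t$, which opens stage $t-g+1$. Let $C$ consist of:

- all events before $e$;
- the invocations of $x_{t+1},\dots,x_{t+g-1}$;
- for $t-g+2\le\tau\le t$, the events at each replica of $G_\tau$ up to and including its handling of $x_{t+1}$ in stage $\tau$;
- the event in which $x_{t+1}$ receives its replies and returns.

We check that $C$ is causally closed.

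For $s\le t+g-1$, the write $x_{s-w}$, if it exists, returns in stage $s-w-1\le t-g$. So the predecessors of the listed invocations occur before $e$.

For $\tau\le t$, the previous turn of $G_\tau$ is stage $\tau-g\le t-g$. A listed replica event after $e$ therefore handles either one of $x_{t+1},\dots,x_{t+g-1}$ or a request of the reader. Such a request is handled before stage $t$. It was therefore sent before stage $t-g$, and hence before $e$.

Finally, all replies received by $x_{t+1}$ are sent by listed events.

So $C$ is causally closed, and it does not contain $e$. Move $C$ to the front, keeping the order within $C$ and within its complement. Every process takes the same steps as before, so the read still returns $u$. But now $x_{t+1}$ precedes $x_t$.

In this execution, any prefix of $\pi$ that contains $x_t$ also contains $x_{t+1}$. Hence $u$ contains the value of $x_{t+1}$ or of a later write by the same writer. This contradicts the choice of $t$. ∎

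## 6 Related Work

Three lines of research bear on these results.

*Complexity of emulating atomic objects.* Dutta et al. [9] showed that one-round-trip atomic operations are impossible with many readers or with several writers. Huang, Huang and Wei [13] treated fast reads and fast writes separately. They showed that an atomic multi-writer register can have one-round-trip reads exactly when there are fewer than $n/f-2$ readers. Some assumption on the number of readers is thus needed in Theorem 1. Panda et al. [18] study the latency of timestamp objects, and the first two lines of Algorithm 1 are the standard way to generate such timestamps. Tomsic, Bravo and Shapiro [20] prove tradeoffs among freshness, isolation and delay for transactional reads of partitioned data.

Lemma 6 is a chain argument in the style of [9, 13]. On its own it yields one inversion, which excludes only $k=1$. Set agreement lets us force inversions involving many different writes in one execution.

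*Bounded staleness.* Aiyer, Alvisi and Bazzi introduced $k$-atomicity [3]. They also bounded the staleness of multi-writer protocols built over single-writer non-strict quorum systems [4]. Bailis et al. [6] bound staleness probabilistically. The closest works to ours are [21], whose read procedure we reuse, and [17], whose bound is quadratic in $W$.

Algorithm 1 lowers that bound to $W+1$ at the price of one more write round-trip. Theorem 1 gives the optimum over all deterministic algorithms with one-round-trip reads and bounded write latency.

*Agreement and ordering.* Relying on $f+1$ processes, one of which must survive, goes back to Chaudhuri's set agreement protocol [8]. Gafni and Guerraoui [10] use set agreement to run several state machines so that at least one progresses. Imbs et al. [14] relate $k$-set agreement to broadcasts that deliver messages in sets of size at most $k$. Our proxies follow these ideas. The stream in Section 5 is a chain of Condorcet cycles, a pattern known to obstruct liveness in fair transaction ordering [15].

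## 7 Conclusion and Future Work

With deterministic algorithms, arbitrarily many readers and bounded write latency, one-round-trip reads achieve $k$-atomicity exactly when $k\ge\min\{W,f+1\}+1$. In this setting, the multi-writer question of [21] has a negative answer even for slow writes. Its bounded-staleness guarantee does extend to many writers and to snapshots, with a bound that need not grow with $W$. For snapshots with at least $2\lceil n/f\rceil-2$ writers, the extension requires writes of more than one round-trip.

Several problems remain. Our lower bounds in Section 4 use a finite but very large number of readers, which depends on the write latency. They do not settle the case of few readers, or of writes whose latency grows with the number of readers. The bounds in Theorem 2 differ in their dependence on $n$ and $f$. Finally, we have treated only worst-case staleness, and the rate of stale reads in our algorithms remains to be analyzed as in [21].

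## Appendix A: Proof of Lemma 5

A read may alter the replicas, so inserting one into an execution can change all later behavior. We therefore insert every possible read many times, and select copies that behave alike.

*Probes.* A replica has at most $J=WKr$ serve events. Say that it is in *slot* $c$ when it has performed exactly $c$ of them.

Let $X$ be the finite set of object states that can be formed from the initial value and the $WK$ fixed values. Let $F$ be the number of functions from pairs (schedule, quorum) to $X$, and put $L=(H-1)F+1$.

A *probe* is a triple $(\ell,Q,c)$, where $\ell\in\{1,\dots,L\}$ is its *layer*, $Q$ is a quorum, and $c:Q\to\{0,\dots,J\}$. Each probe is the only read of its own reader, so its requests do not depend on when it is invoked. Its request to $s\in Q$ will be handled only in slot $c(s)$. Its other requests remain undelivered.

Fix a total order on the probes in which lower layers come first. This gives every slot of every replica a fixed list of probes. Call an execution *canonical* if:

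- its writer events and serve events form a schedule;
- its only reads are probes; and
- each replica handles the list of its current slot in order, and finishes the list before its next serve event.

In canonical executions, the state of a process after a schedule event is determined by the causal past of that event in the schedule. So are the messages sent in that event. This follows by induction on the causal order, because processes are deterministic and the lists and probe requests are fixed. Consequently, the reply of a replica to a given probe is determined by the causal past of the serve event that opened the slot. In slot 0 the reply is fixed.

*Choice of the function.* Let $c_{\alpha,Q}$ give the number of serve events in $\alpha$ at each replica of $Q$. Take a canonical execution with schedule $\alpha$ in which all probes are invoked at the outset and all replicas finish their current lists. Deliver the replies to the probe $(\ell,Q,c_{\alpha,Q})$ in a fixed order, and let $\mathrm{val}_\ell(\alpha,Q)$ be the state that it returns.

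This state depends only on $\ell$, $Q$ and the view of $Q$ in $\alpha$. It belongs to $X$ because $A$ is $k$-atomic. By the choice of $L$, there are layers $\ell_1<\dots<\ell_H$ with the same function $\mathrm{val}_\ell$. Call this function val.

*Proof of (b).* Select the probes $P_i=(\ell_i,Q_i,c_{\alpha_i,Q_i})$ for $1\le i\le h$. Invoke all other probes at the outset and leave them pending. Run $\alpha$, letting each replica finish its current list just before each of its serve events.

After $\alpha_i$, and after $P_1,\dots,P_{i-1}$ have returned, invoke $P_i$. Let each replica of $Q_i$ continue through its current list up to and including $P_i$. Deliver the replies, so that $P_i$ returns before the next event of $\alpha$.

We must check that no selected probe $P_i$ has to be handled before it is invoked. A replica finishes a list containing $P_i$ only in order to leave that slot, and the serve event that does so lies beyond $\alpha_i$. Advancing through a list to an earlier selected probe does not reach $P_i$, because that probe has a lower layer. The construction is therefore a canonical execution, and $P_i$ returns $\mathrm{val}(\alpha_i,Q_i)$.

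*Proof of (a).* The dependence on the view was shown above. List the view of $Q$ in $\alpha$ as a schedule $\beta$. Then $\mathrm{val}(\beta,Q)=\mathrm{val}(\alpha,Q)$. By (b), this state is returned in an execution whose only writes are those that start in the view. So it contains no value of any other write.

*Proof of (c).* Take a canonical execution with schedule $\alpha$ in which all probes are invoked at the outset and all replicas finish their current lists. At the end, let every probe that has been handled by its whole quorum return.

Let $\beta$ be a prefix of a schedule equivalent to $\alpha$. At each replica, the events of $\beta$ are an initial segment of those of $\alpha$, and each has the same causal past in both schedules. Hence the probe $(\ell_1,Q,c_{\beta,Q})$ receives exactly the replies that define $\mathrm{val}(\beta,Q)$, and it returns this state. ∎
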